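# Scheduling Pairwise Comparisons to Withstand Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an adversary may falsify a fraction of the comparisons of every item. Agarwal et al. (2020) showed that Bradley-Terry-Luce weights on an Erdős-Rényi comparison graph remain identifiable up to a corruption rate of exactly $1/4$. We ask how much more can be tolerated if the learner chooses the pairs, with no item compared more than $d$ times. For a schedule fixed in advance, the threshold is still $1/4$. For $d$ adaptive rounds of disjoint pairs, as in a Swiss-system tournament, we show that it is exactly $1/3$. Our main result is that it rises to $1/2$ when items need not be compared at the same pace. This rate is optimal. It is approached by a deterministic polynomial-time algorithm that requests just two batches of comparisons and tolerates sampling noise. The main tool is a gadget that, by a Ramsey argument, can always be wired so that no corruption within budget falsifies the relative score of two chosen sets of items.

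## 1. Introduction

Recommendation platforms, leaderboards and sports leagues turn pairwise comparisons into scores, and those being scored have reason to tamper with the data. Agarwal et al. (2020) formalized this threat for the Bradley-Terry-Luce (BTL) model. Nature draws a random comparison graph, and an omniscient adversary corrupts a fraction of the edges at each vertex. Once that fraction exceeds $1/4$, the adversary can hide the relative scale of the two sides of a cut.

In many of these applications, the party computing the ranking also decides which pairs are compared, and it can react to early results. We determine how much robustness this control provides.

### 1.1. Problem Formulation

There are $n$ items with BTL weights $w^*_u>0$ and *scores* $\theta^*_u=\log w^*_u$, defined up to a common additive constant. A *scheduler* requests comparisons, each pair at most once. Comparing $u$ with $v$ returns a *label* $y_{uv}=-y_{vu}$, the logarithm of the reported odds. An honest label satisfies
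$$|y_{uv}-(\theta^*_u-\theta^*_v)|\le\sigma .$$
The case $\sigma=0$ is the limit of infinitely many samples per pair, in which Agarwal et al. study identifiability. Corollary 1 covers finitely many samples.

The adversary knows $\theta^*$, all honest labels, and the scheduler. It may replace labels arbitrarily, provided that each item is in at most $t$ corrupted comparisons in total. A withheld or infinite label is read as $0$, and unrequested labels are ignored. The scheduler knows $t\ge1$ and $\sigma$. It *identifies* the scores if, when $\sigma=0$, it always returns $\theta^*$ up to an additive constant.

The *load* $d$ of a scheduler is the largest number of comparisons it ever assigns to one item, and the *corruption rate* is $\gamma=t/d$. Every item has budget $\gamma d$, whatever its degree. Our algorithms therefore also work under the budget $\gamma\deg(u)$ used by Agarwal et al.

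A *stage* is a batch of comparisons requested together. A *round* is a batch of disjoint pairs. We study three questions:

- *Can a well-designed comparison graph tolerate a higher corruption rate than a random one?*
- *What rate can be tolerated when later comparisons may depend on earlier labels?*
- *Does the answer change if all comparisons must fit into $d$ rounds?*

**Notation.** For a vector $h$, let $\mathrm{osc}(h)=\max h-\min h$. A comparison $uv$ is *$\tau$-consistent* with $\theta$ if $|\theta_u-\theta_v-y_{uv}|\le\tau$. A vector $\theta$ is *$\tau$-feasible* on a graph if each item has at most $t$ comparisons there that are not $\tau$-consistent with $\theta$. The *vote* of $v$ for $u$ under $\theta$ is $\theta_v+y_{uv}$. We write $e(S,T)$ for the number of ordered adjacent pairs in $S\times T$. Running times count arithmetic operations.

### 1.2. Overview of Results

The basic difficulty is to find the offset between two sets $P$ and $Q$ whose internal scores are known. Learning those internal scores may use up nearly all the load of their members. The adversary can then afford to corrupt every remaining comparison between $P$ and $Q$. A natural remedy is to hold an item in reserve, but this has limits.

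**Example 1** (Linking Through a Single Item). *Suppose $P$ and $Q$ are linked only through an item $z$. In one world all scores are $0$. In the other, $P$ has score $0$ and $Q$ has score $1$. The adversary answers $0$ to the first $2t$ comparisons of $z$. One of the two sets received at most $t$ of them. In the second world, give $z$ the score of the other set. The adversary answers the next $t$ comparisons according to the second world. After $3t$ adaptively chosen comparisons, both worlds are still within budget.*

We begin with a baseline that follows from known facts about graph partitions.

**Theorem 1** (Informal). *For schedules fixed in advance, the threshold corruption rate is $1/4$.*

Example 1 suggests that adaptivity should stop at $1/3$, as it does for binary codes with feedback. Our main result shows otherwise.

**Theorem 2** (Informal). *A deterministic two-stage scheduler tolerates every corruption rate below $1/2$. No scheduler tolerates rate $1/2$.*

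The proof replaces the single reserve item by a *bridge*. A bridge consists of a constant number of centers, which are compared in the first stage with overlapping sets of leaves. The centers spend their whole load, while the leaves spend almost none. After reading these labels, we split the leaves into two sides and compare one side with $P$ and the other with $Q$.

The adversary can prepare for any one split. We prove that it cannot prepare for all of them. Otherwise, Ramsey's theorem would extract from the labels a large-margin representation of a long linear order, and no such representation exists.

The leaves are nearly idle during the first stage. Our last result shows that such waiting is necessary.

**Theorem 3** (Informal). *For adaptive schedulers limited to $d$ rounds, the threshold corruption rate is $1/3$.*

These thresholds apply for loads ranging from a large constant to a small constant fraction of $n$. This includes the sparse regime $d=\Theta(\log n)$.

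### 1.3. Related Work

The closest work is Agarwal et al. (2020), from which we take the per-item budget and the idea of shifting one side of a cut. Other work on robust ranking and synchronization uses $\ell_1$ regression (Osting et al., 2013) or cycle consistency (Lerman & Shi, 2019). Different adversaries have also been studied, including Byzantine voters (Datar et al., 2022) and semi-random comparison graphs (Yang et al., 2024; Lee et al., 2026). In all of these, the learner does not choose pairs in response to labels.

Adaptive ranking has been studied under stochastic noise (Braverman et al., 2016) and with a trusted expert (Vitercik et al., 2023). In our setting no comparison is trusted. We know of no earlier work on adaptive scheduling under per-item corruption budgets.

The constants $1/4$, $1/3$ and $1/2$ also occur in searching with a liar who has one global budget (Berlekamp, 1964; Spencer & Winkler, 1992). There, batch questions give $1/4$ and adaptive questions give $1/3$. Reaching $1/2$ requires weakening the liar by bounding its lies on every prefix of the game. Theorem 2 needs no such restriction.

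Several of our techniques have precedents. Computing a list and then using feedback to choose from it is standard in coding theory (Haeupler et al., 2015). We compute our lists by exhaustive sampling (Arora et al., 1999). Lemma 5 is a form of the known fact that threshold functions have small margin (Forster et al., 2003). Using Ramsey's theorem to make an object depend only on order type, and then contradicting the resulting threshold structure, is an idea found in Kalton (2007) and Alon et al. (2019). Theorem 1 translates arguments from local resilience of graphs (see Espuny Díaz et al., 2024), and we include it only for comparison.

## 2. A Baseline for Fixed Schedules

The obstruction for fixed schedules is that every graph has a cut that is light at every vertex.

**Fact 1.** *Every graph with at least two vertices and maximum degree at most $2s-1$ has a nontrivial cut containing at most $s$ edges at each vertex.*

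**Theorem 1.** *Let $n\ge4t+3$. A one-stage scheduler that identifies the scores has load at least $4t$. Load $4t+2$ suffices.*

Erdős-Rényi graphs are thus asymptotically as robust as any fixed design, and any improvement must come from adaptivity.

## 3. Results for Adaptive Schedules

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ such that the following holds for all $t\ge C$, $n\ge Ct$ and $\sigma\ge0$. There is a deterministic two-stage scheduler, with load at most $(2+\epsilon)t$ and running time at most $nt^C$, whose output always satisfies*
$$\mathrm{osc}(\hat\theta-\theta^*)\le C\sigma\log n .$$
*In particular, it identifies the scores. No scheduler with load at most $2t$ does so, whatever its number of stages.*

**Corollary 1.** *Suppose that honest labels are computed from $L\ge 8(1+B)^2\log n$ independent BTL samples per pair, where $B$ is a known bound on $\max_{u,v}w_u^*/w_v^*$. With probability at least $1-n^{-2}$, the scheduler of Theorem 2 estimates every $\log(w^*_u/w^*_v)$ to within $O_\epsilon(B\log^{3/2}n/\sqrt L)$.*

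From now on, fix an integer $q\ge4/\epsilon$. Round $t$ up to a multiple of $q$, and set
$$b=t/q,\qquad \eta=1/(2q+1).$$
Constants hidden by $O(\cdot)$ depend only on $q$, and $t$ is large in terms of $q$. All proofs are in the appendix.

### 3.1. Short Lists Within a Group

Most items are placed in small expanders. An *$(m,D,\lambda)$-group* is a $D$-regular comparison graph on $m$ items, with $D\ge2t+b$, such that
$$\left|e(S,T)-\frac{D|S||T|}{m}\right|\le\lambda D\sqrt{|S||T|}\qquad\text{for all }S,T.\tag{1}$$
Note that $D-2t\ge\eta D$. Put $A=6m/(\eta D)$.

Given two $\tau$-feasible vectors on a group, consider the comparisons that are $\tau$-consistent with both. We call the connected components of this graph the *pieces* of the pair.

**Lemma 1.** *If $\lambda\le\eta/4$, every piece has at least $\eta m/2$ items, and the difference of the two vectors has oscillation at most $A\tau$ on it.*

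**Lemma 2.** *There are $K$ and $\lambda\in(0,\eta/4]$, depending only on $q$, such that among any $K$ vectors that are $\tau$-feasible on an $(m,D,\lambda)$-group, some two satisfy $\mathrm{osc}(\theta-\theta')\le62A\tau$.*

Fix these $K$ and $\lambda$. It is essential that $K$ does not depend on $m/D$. We can then enlarge a group until its unused load pays for a test between every two candidates.

**Lemma 3.** *Suppose $m/D=O(1)$. For some $\tau_1=O(\sigma)$, one can compute in time $t^{O(1)}$ a list of fewer than $K$ vectors that are $\tau_1$-feasible on the group. One of them, $\zeta^\circ$, satisfies $\mathrm{osc}(\zeta^\circ-\theta^*)\le\tau_1$ on the group.*

Suitable groups exist. For some constant $D_0$, there are arbitrarily large $D_0$-regular graphs in which every eigenvalue but the largest has absolute value at most $\lambda D_0$ (Lubotzky et al., 1988). Replace each vertex by $\lceil(2t+b)/D_0\rceil$ copies and each edge by a complete bipartite graph. This preserves the nonzero normalized eigenvalues, so (1) holds by the expander mixing lemma. We obtain $D=2t+b+O(1)$, with $m/D$ as large a constant as we wish.

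### 3.2. A Tamper-Proof Bridge

Let $k=2q+2$. A *bridge* has $M$ disjoint blocks of $b$ *leaves* each, and one *center* $c_W$ for every $k$-subset $W\subseteq[M]$. The center $c_W$ is compared with all $kb=2t+2b$ leaves in the blocks indexed by $W$.

A vector on the bridge is *$\tau$-admissible* if each center has at most $t$ comparisons that are not $\tau$-consistent with it. A *split* is an integer $s\in[k,M-k]$. It designates the leaves in blocks $1,\dots,s$ as *left* and the others as *right*.

**Lemma 4** (Safe Split). *There are $M$ and $R$, depending only on $q$, with the following property. Given any labels on the bridge and any $\tau\ge0$, one can find in time $t^{O(1)}$ a split for which the following holds. If $\theta,\theta'$ are $\tau$-admissible, and $\theta-\theta'$ is within $\tau$ of $\alpha$ on all left leaves and within $\tau$ of $\beta$ on all right leaves, then $|\alpha-\beta|\le R\tau$.*

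To *attach* a bridge to sets $P,Q$ with tolerance $\tau$, we take the split from Lemma 4. We then compare each left leaf with $2t+1$ items of $P$, and each right leaf with $2t+1$ items of $Q$. Partners are chosen cyclically, which spreads the load evenly.

Given a vector $\zeta$ on $P\cup Q$, assign each leaf the median of the $2t+1$ votes it receives from $P$ or $Q$. We say that $\zeta$ *passes* if the centers can then be assigned values that make the result $\tau$-admissible.

**Observation 1.** *(i) If $\zeta-\theta^*$ is within $\tau-2\sigma$ of a constant on $P\cup Q$, then $\zeta$ passes. (ii) If $\zeta,\zeta'$ both pass, and $\zeta-\zeta'$ is within $\tau$ of $\alpha$ on $P$ and within $\tau$ of $\beta$ on $Q$, then $|\alpha-\beta|\le R\tau$.*

### 3.3. An Algorithm for Score Recovery

Fix a constant ratio $m/D\ge8K^2M/\eta$. This determines $A$ and $\tau_1$. Set
$$\tau_2=A\tau_1+2\sigma,\qquad \tau_3=\tau_1+R\tau_2+2\sigma .$$
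Divide the items into as many *modules* as possible, each consisting of one group and $K^2$ bridges. This leaves $O(t)$ items over. Arrange the modules in a binary tree of depth $O(\log n)$.

**Algorithm 1** (Two-Stage Robust Recovery)

1. **Stage one.** Request all comparisons within each group and within each bridge.
2. Compute the list of Lemma 3 for each group.
3. **Stage two.** Request the following comparisons.
   - For every pair $\zeta,\zeta'$ in a group's list, attach a separate bridge of its module, with tolerance $\tau_2$. Take $P$ and $Q$ to be pieces of the pair that contain a maximum and a minimum of $\zeta-\zeta'$, respectively.
   - For every non-root module, attach another of its bridges to its own group and its parent's group, with tolerance $\tau_3$.
   - Compare each leaf of an unused bridge with $2t+1$ items of its module's group, and each leftover item with $2t+1$ items from the union of all groups. Choose partners cyclically.
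4. In each group, select a listed vector that passes all the bridges attached for pairs from that list.
5. For each tree edge, find an offset between the two selected vectors that passes the bridge of that edge. Use these offsets to combine all selected vectors.
6. Give each leaf and leftover item the median of its votes from group items. Give each center the median of its votes from leaves.

## 4. A Sharp Threshold for Parallel Rounds

Each stage of Algorithm 1 has maximum degree about $2t$, so the algorithm takes about $4t$ rounds. When rounds are the scarce resource, the adversary can play the strategy of Example 1 against all items at once. That strategy is asymptotically optimal.

**Theorem 3.** *No scheduler identifies the scores in fewer than $3t$ rounds. Conversely, for every $\epsilon>0$ there is a constant $C$ such that, for $t\ge C$ and $n\ge Ct$, a deterministic polynomial-time two-stage scheduler uses at most $(3+\epsilon)t$ rounds and guarantees $\mathrm{osc}(\hat\theta-\theta^*)\le C\sigma\log n$.*

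The scheduler reuses the groups of Section 3.1. For any two well-separated candidates, some item already has $t$ comparisons on which they disagree. Giving it $t+1$ more such comparisons eliminates one of the two.

## 5. Conclusion and Discussion

To withstand $t$ corruptions per item, a fixed schedule needs about $4t$ comparisons per item, an adaptive tournament needs about $3t$ rounds, and a two-stage schedule needs only about $2t$ comparisons per item. The last figure is what a single item would need even if every other score were known.

Our constants come from Ramsey's theorem and are far too large for practice, so we report no experiments. Finding a bridge with $\mathrm{poly}(1/\epsilon)$ centers would be a first step toward a practical scheme. We also leave open whether load $2t+O(1)$ suffices, and what the optimal error is for finite $L$. We have not tried to optimize the logarithmic factors in Corollary 1.

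## A. Appendix

### A.1. Proofs of Fact 1 and Theorem 1

Stiebitz (1996) proved the following. Suppose $f,g$ are nonnegative integer functions on the vertices of a simple graph, with $\deg(v)\ge f(v)+g(v)+1$ for all $v$. Then the vertices can be partitioned into nonempty sets $S,T$ so that each $v\in S$ has at least $f(v)$ neighbors in $S$, and each $v\in T$ has at least $g(v)$ neighbors in $T$.

*Proof of Fact 1.* If there is an isolated vertex, cut it off. Otherwise take $f(v)=g(v)=\lfloor(\deg(v)-1)/2\rfloor$. Each $v$ then has at most $\lfloor\deg(v)/2\rfloor+1\le s$ cut edges. □

*Proof of Theorem 1.* If the load is at most $4t-1$, Fact 1 gives a cut $(S,S^c)$ with at most $2t$ edges at each item. By König's edge-coloring theorem, the cut is a union of $2t$ matchings. Label $t$ of these matchings according to $\theta=\mathbf 1_S$, and give every other comparison the label $0$. Then both $\mathbf 0$ and $\mathbf 1_S$ are $0$-feasible.

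For the upper bound, place the items on a cycle and compare those at distance at most $2t+1$. Consecutive items $u,v$ are joined by an edge and by at least $4t$ paths of length two. These routes are edge-disjoint, and all their edges touch $u$ or $v$. At most $2t$ routes are corrupted, so a majority of them report $\theta^*_u-\theta^*_v$. □

### A.2. Proof of Lemma 1

Each item has at least $D-2t\ge\eta D$ comparisons that are $\tau$-consistent with both vectors. For a piece $S$, inequality (1) gives
$$\eta D|S|\le e(S,S)\le D|S|^2/m+\lambda D|S|,$$
so $|S|\ge\eta m/2$. A connected graph with at most $m$ vertices and minimum degree at least $\eta D$ has diameter at most $3m/(\eta D)$. The difference of the two vectors changes by at most $2\tau$ along each edge of the piece. □

### A.3. Proof of Lemma 2

Choose an odd integer $r$, then an integer $K$, and then $\lambda\le\eta/4$, so that
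$$e^{-\eta^2r/8}\le\frac{\eta}{80},\qquad K>2\left(\frac2\eta\right)^r,\qquad \left(\frac2\eta\right)^K\left(\frac{4\lambda}\eta\right)^2\le\frac{\eta}{80r}.$$
Let $\theta^1,\dots,\theta^K$ be $\tau$-feasible, and put $\rho=3A\tau$. By subtracting $\theta^1$ from every vector and $\theta^1_u-\theta^1_v$ from every label $y_{uv}$, we may assume $\theta^1=\mathbf 0$.

**Passing to a complete graph.** For each $i$, the pieces of $(\theta^i,\theta^1)$ partition the group. The common refinement of these partitions has at most $(2/\eta)^K$ *classes*. Each $\theta^i$ has oscillation at most $A\tau$ on each class. Call an item *typical* if its class has at least $(4\lambda/\eta)^2m$ items. At most an $\eta/(80r)$ fraction of the items are atypical.

For items $u,v$, let $z_{uv}$ be the label of a uniformly random edge directed from the class of $u$ to the class of $v$, or $0$ if there is no such edge. We claim that for typical $u$, uniformly random $v$, and every $i$,
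$$\Pr\left(|\theta^i_u-\theta^i_v-z_{uv}|\le\rho\right)\ge\frac12+\frac\eta4.\tag{2}$$

Let $P$ be the class of $u$. A uniformly random directed edge with tail in $P$ is $\tau$-consistent with $\theta^i$ with probability at least $(1+\eta)/2$. By (1), the law of the class of its head is within total variation distance $\lambda\sqrt{m/|P|}\le\eta/4$ of the law of the class of $v$. Given that class, the edge has the same law as the edge defining $z_{uv}$. Replacing the endpoints of a $\tau$-consistent edge by $u$ and $v$ leaves an error of at most $(2A+1)\tau\le\rho$. This proves (2).

**Few values per item.** Fix a typical item $u_0$, and shift each $\theta^i$ to vanish at $u_0$. Let $u$ be typical. By (2), the variable $z_{uv}-z_{u_0v}$ is within $2\rho$ of $\theta^i_u$ with probability at least $\eta/2$. Its law does not depend on $i$. Hence at most $2/\eta$ of the numbers $\theta^1_u,\dots,\theta^K_u$ can be pairwise more than $4\rho$ apart. All of them are therefore covered by at most $2/\eta$ intervals of length $8\rho$.

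**Prediction from a sample.** Draw $v_1,\dots,v_r$ independently and uniformly, and draw the variables $z_{uv_j}$ independently for all $u$ and $j$. Predict $\theta^i_u$ by the median over $j$ of $\theta^i_{v_j}+z_{uv_j}$.

For typical $u$, Hoeffding's inequality and (2) show that the prediction is off by more than $\rho$ with probability at most $\eta/80$. So the expected fraction of mispredicted items is at most $\eta/40$. By Markov's inequality and a union bound, the following holds for each $i$ with probability at least $4/5$: all the $v_j$ are typical, and $\theta^i$ is mispredicted on fewer than $\eta m/4$ items.

Fix an outcome in which this holds for more than $K/2>(2/\eta)^r$ indices. Two of these indices, $i$ and $i'$, have values in the same interval at every $v_j$. Their predictions then differ by at most $8\rho$ everywhere. Thus $|\theta^i-\theta^{i'}|\le10\rho$ outside a set of fewer than $\eta m/2$ items. By Lemma 1, this set contains no whole piece of $(\theta^i,\theta^{i'})$. Hence $|\theta^i-\theta^{i'}|\le10\rho+A\tau=31A\tau$ everywhere. □

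### A.4. Proof of Lemma 3

The honest comparisons of the group form a graph of minimum degree at least $(1+\eta)D/2$. As in Lemma 1, each component has at least $((1+\eta)/2-\lambda)m>m/2$ items. So this graph is connected, with diameter $O(1)$. Normalize $\theta^*$ to vanish at an item $u_0$. Each $\theta^*_v$ is then within $O(\sigma)$ of the sum of the labels along some walk of length $O(1)$ from $v$ to $u_0$. There are $t^{O(1)}$ such walks.

We claim that there is a set $X$ of $O(1)$ items with the following property: with fewer than $\eta D/2$ exceptions, every item has more honest than corrupted comparisons with $X$. To see this, include each item in $X$ independently with probability $a/D$, where $a=8m/(\eta^3D)$. For a given item, the honest count minus the corrupted count has mean at least $\eta a$ and variance at most $a$. By Chebyshev's inequality, the expected number of exceptions is at most $m/(\eta^2a)=\eta D/8$. Also $\mathbb E|X|=O(1)$. The claim follows from Markov's inequality.

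Try every set $X$ of the allowed size and every assignment of walk sums to its members. For each guess, give every item the median of its votes from $X$, or $0$ if it has none. Then simultaneously replace every value by the median of the votes from all $D$ neighbors.

For the correct guess, the first step is accurate to $O(\sigma)$ at all but fewer than $\eta D/2$ items. Every item then receives more than $D/2$ accurate votes in the second step. So for some $\tau_0=O(\sigma)$, one output $\zeta$ is $\tau_0$-feasible and has $\mathrm{osc}(\zeta-\theta^*)\le\tau_0$.

Keep the $\tau_0$-feasible outputs, and choose a maximal subfamily whose pairwise differences have oscillation greater than $62A\tau_0$. By Lemma 2 it has fewer than $K$ members. By maximality it satisfies the lemma with $\tau_1=(62A+1)\tau_0$. □

### A.5. Proof of Lemma 4

We first show that admissible vectors cannot form a long staircase. Put $N=2^{12k^2}$.

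**Lemma 5.** *Let $c_1,\dots,c_N$ be centers that all share the same $k-1$ blocks, and let $\tau\ge0$. There are no numbers $\alpha_1,\dots,\alpha_N$ and $\tau$-admissible vectors $\theta^1,\dots,\theta^N$ such that*
$$\theta^l(c_i)=\alpha_i\ \text{ for } i\le l,\qquad |\theta^l(c_i)-\alpha_i|>3\tau\ \text{ for } i>l .$$

*Proof.* Suppose there are. Let $X$ be the set of leaves in the shared blocks, so $|X|=(k-1)b=2t+b$. Partition $\mathbb R$ into *cells*: half-open intervals of length $\tau$, or single points if $\tau=0$. Define indicator vectors indexed by pairs $(u,I)$, where $u\in X$ and $I$ is a cell:

- $\psi_l(u,I)=1$ if $\theta^l_u\in I$.
- $\phi_i(u,I)=1$ if $I$ meets $[\alpha_i-y_{c_iu}-\tau,\ \alpha_i-y_{c_iu}+\tau]$.

Then $\|\psi_l\|^2=|X|$ and $\|\phi_i\|^2\le3|X|$.

If $i\le l$, every leaf in $X$ whose comparison with $c_i$ is $\tau$-consistent with $\theta^l$ contributes $1$ to $\langle\phi_i,\psi_l\rangle$. So this inner product is at least $t+b$. If $i>l$, a contributing leaf has $|\alpha_i-\theta^l_u-y_{c_iu}|\le2\tau$, so its comparison with $c_i$ is not $\tau$-consistent with $\theta^l$. The inner product is then at most $t$.

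For a dyadic interval $J\subseteq[N]$, let $\phi_J$ be the average of $\phi_i$ over $J$. Suppose $J$ has halves $J^-,J^+$, and let $l=\max J^-$. Then $\langle\phi_{J^-}-\phi_{J^+},\psi_l\rangle\ge b$. The parallelogram law and the Cauchy-Schwarz inequality give
$$\frac{\|\phi_{J^-}\|^2+\|\phi_{J^+}\|^2}{2}=\|\phi_J\|^2+\frac{\|\phi_{J^-}-\phi_{J^+}\|^2}{4}\ge\|\phi_J\|^2+\frac{b^2}{4|X|}.$$
Average within each of the $12k^2$ levels and sum over the levels. This yields $3|X|\ge 3k^2b^2/|X|$, so $|X|\ge kb$, a contradiction. □

*Proof of Lemma 4.* **Finitely many values per center.** Let $\theta$ be $\tau$-admissible, and let the centers $c,c'$ share $k-1$ blocks. Consider the $(k-1)b$ numbers $y_{cu}-y_{c'u}$ over their shared leaves $u$. At least $b$ of them are within $2\tau$ of $\theta(c)-\theta(c')$. If we sort these numbers and keep every $b$-th one, then one of the $k-1$ numbers kept has this property.

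Every $W$ can be reached from $[k]$ by at most $k$ exchanges of one element. Summing along such a path gives a set $\Lambda(W)$ of at most $k^k$ numbers, computed from the labels alone. For every $\tau$-admissible $\theta$, the difference $\theta(c_W)-\theta(c_{[k]})$ is within $2k\tau$ of an element of $\Lambda(W)$.

Put $\tau'=(2k+1)\tau$. A *pattern* is a $\tau'$-admissible vector $x$ with $x(c_W)\in\Lambda(W)$ for every $W$. Any $\tau$-admissible vector can be turned into a pattern by shifting it to vanish at $c_{[k]}$ and then moving each center's value by at most $2k\tau$.

**Safe splits.** Given a split $s$, call $c_W$ *left* if $W\subseteq[s]$, and *right* if $W\cap[s]=\emptyset$. Call $s$ *unsafe* if there are patterns $x^{s,0},x^{s,1}$ such that
$$|x^{s,0}-x^{s,1}|\le3\tau'\ \text{ at all left centers},\qquad |x^{s,0}-x^{s,1}|>(6k+3)\tau'\ \text{ at all right centers}.\tag{3}$$
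Otherwise call $s$ *safe*.

We check that a safe split satisfies the lemma. Let $\theta,\theta',\alpha,\beta$ be as in the statement. Every center has a comparison that is $\tau$-consistent with both vectors. So $\theta-\theta'$ is within $3\tau$ of $\alpha$ at left centers, including $c_{[k]}$, and within $3\tau$ of $\beta$ at right centers. The two associated patterns differ by at most $(4k+6)\tau\le3\tau'$ at left centers, and by at least $|\alpha-\beta|-3\tau'$ at right centers. Safety gives $|\alpha-\beta|\le(6k+6)\tau'$. We may take $R=(6k+6)(2k+1)$.

**A safe split exists.** Suppose every split is unsafe, and fix witnesses as in (3). Consider any $2k+1$ integers
$$s_0<w_1<s_1<\dots<w_k<s_k$$
in $[k,M-k]$, and let $W=\{w_1,\dots,w_k\}$. The center $c_W$ is right for $s_0$ and left for $s_k$. By (3) and the triangle inequality, there are $a\in\{0,1\}$ and $j\in[k]$ with
$$|x^{s_j,a}(c_W)-x^{s_{j-1},a}(c_W)|>3\tau'.$$
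Color this $(2k+1)$-set by $(a,j,g)$, where $x^{s_j,a}(c_W)$ is the $g$-th smallest element of $\Lambda(W)$.

There are at most $2k^{k+1}$ colors. By Ramsey's theorem, if $M$ is large enough in terms of $k$, there are $2k+2N-1$ integers whose $(2k+1)$-subsets all have the same color $(a,j,g)$. Use the first $2(j-1)$ of them as $s_0,w_1,\dots,s_{j-2},w_{j-1}$, and the last $2(k-j)$ as $w_{j+1},s_{j+1},\dots,w_k,s_k$. Write the remaining ones as
$$p_0<v_1<p_1<\dots<v_N<p_N .$$
Let $W_i$ consist of $v_i$ and the $k-1$ fixed elements $w_h$, $h\ne j$. Put $c_i=c_{W_i}$ and $\theta^l=x^{p_l,a}$, and let $\alpha_i$ be the $g$-th smallest element of $\Lambda(W_i)$.

- For $i\le l$, take $(s_{j-1},w_j,s_j)=(p_0,v_i,p_l)$. The color gives $\theta^l(c_i)=\alpha_i$.
- For $i>l$, take $(s_{j-1},w_j,s_j)=(p_l,v_i,p_i)$. The color gives $|\alpha_i-\theta^l(c_i)|>3\tau'$.

This contradicts Lemma 5, applied with tolerance $\tau'$.

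**Finding a safe split.** There are $O(1)$ ways to choose center values from the sets $\Lambda(W)$. Fix one. The value of a leaf matters only through which of its $O(1)$ comparisons it makes $\tau'$-consistent, and these possibilities can be listed directly. A dynamic program over the leaves, storing the number of inconsistent comparisons at each center, decides in time $t^{O(1)}$ whether the choice extends to a pattern. Condition (3) involves only center values, so it can then be checked for every split. □

### A.6. Proof of Observation 1

For (i), shift $\theta^*$ so that the constant is $0$. A majority of each leaf's $2t+1$ votes are honest, so their median is within $\tau-\sigma$ of its true score. Give the centers their true scores. Every honest comparison within the bridge is then $\tau$-consistent.

For (ii), corresponding votes for a left leaf under $\zeta$ and $\zeta'$ differ by a number within $\tau$ of $\alpha$. The same is therefore true of their medians. The right leaves are handled in the same way, and Lemma 4 applies. □

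### A.7. Proofs of Theorem 2 and Corollary 1

**Load.** A center has $2t+2b$ comparisons. A leaf or leftover item has $2t+O(1)$.

A group serves at most $2K^2+2\le4K^2$ sides of bridges, counting an unused bridge as one side. Each side sends at most $Mb(2t+1)\le MbD$ comparisons into a set of at least $\eta m/2$ items. This set has at least $2t+1$ members, so no pair is repeated. Bridges therefore add at most
$$4K^2\left(\frac{2MbD}{\eta m}+1\right)\le b+4K^2$$
comparisons to each group item. The leftover items spread $O(t^2)$ comparisons over $\Omega(n)$ group items. This adds at most $b+1$ to each when $n\ge Ct$. The load is thus at most $2t+3b+O(1)$. Since $b\le\epsilon t/4$, this is at most $(2+\epsilon)t$ for large $t$, even after allowing for the rounding of $t$.

**Step 4.** By Observation 1(i), $\zeta^\circ$ passes every bridge attached for a pair from its list. So a selection exists. Suppose $\zeta\ne\zeta^\circ$ is selected. Both vectors pass the bridge attached for the pair $\zeta,\zeta^\circ$. By Lemma 1, their difference is within $\tau_2$ of its maximum on one of the two pieces used, and within $\tau_2$ of its minimum on the other. Observation 1(ii) gives $\mathrm{osc}(\zeta-\zeta^\circ)\le R\tau_2$.

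Hence, for every group $G$ with selected vector $\zeta^G$, there is a constant $\kappa_G$ such that
$$|\zeta^G-\theta^*-\kappa_G|\le\tau_1+R\tau_2=\tau_3-2\sigma\qquad\text{on }G .$$

**Step 5.** Let $G,G'$ be adjacent in the tree. By Observation 1(i), the vector $(\zeta^G,\zeta^{G'}+\delta)$ passes their bridge when $\delta=\kappa_G-\kappa_{G'}$. By Observation 1(ii), every passing $\delta$ is within $R\tau_3$ of this value.

A passing offset is easy to find. A center can be given a suitable value exactly when all but at most $t$ of its votes lie in a closed interval of length $2\tau_3$. Changing $\delta$ translates the votes from one side. So the passing offsets form a nonempty finite union of bounded closed intervals. At each endpoint, a left vote and a right vote for some center are exactly $2\tau_3$ apart. It suffices to test these $O(t^2)$ values.

**Step 6.** The tree has depth $O(\log n)$, so the combined vector is within $O(\sigma\log n)$ of a single shift of $\theta^*$ on all groups. Every median in Step 6 is taken over at least $2t+1$ votes, of which at most $t$ are corrupted. The same bound therefore holds for all items. Each module takes time $t^{O(1)}$.

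**Lower bound.** Suppose the load is at most $2t$, and fix an item $z$. Answer the first $t$ comparisons of $z$ according to $\mathbf 0$, and the rest according to $\mathbf 1_{\{z\}}$. Give all other comparisons the label $0$. Both vectors are $0$-feasible, so the scheduler cannot identify the scores. □

*Proof of Corollary 1.* Draw the samples for all pairs in advance. By Hoeffding's inequality, with probability at least $1-n^{-2}$, every empirical winning probability is within $\xi=\sqrt{2\log n/L}$ of the true one. The true probabilities are at least $1/(1+B)\ge2\xi$. So all honest labels are accurate to $\sigma=4(1+B)\xi$, and Theorem 2 applies. □

### A.8. Proof of Theorem 3

**Lower bound.** Answer $0$ throughout the first $2t-1$ rounds. By Fact 1, the graph requested so far has a nontrivial cut $(S,S^c)$ with at most $t$ edges at each item. Answer the next $t$ rounds according to $\mathbf 1_S$. After $3t-1$ rounds, both $\mathbf 0$ and $\mathbf 1_S$ are $0$-feasible.

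**Stage one.** Use the groups and the binary tree of Section 3.3, but replace each bridge by a single *link item*. Request the comparisons within each group. Compare each link item of a non-root module with $t+1$ items of its own group and $t+1$ items of its parent's group. Treat all remaining items as leftover items, and compare each with $2t+1$ group items, chosen cyclically. This stage has maximum degree at most $2t+2b+O(1)$. Compute the lists of Lemma 3.

**Stage two, within groups.** Let $\tau=\tau_1+\sigma$, and consider a listed pair $\zeta,\zeta'$. By Lemma 1, the values of $\zeta-\zeta'$ lie in at most $2/\eta$ intervals of length $A\tau_1$. So either $\mathrm{osc}(\zeta-\zeta')=O(\sigma)$, or these values have a gap longer than $2\tau$.

In the second case, let $S$ be the smaller of the two sets of items separated by the gap. It is a union of pieces, so $\eta m/2\le|S|\le m/2$. By (1),
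$$e(S,S^c)\ge(1/2-\lambda)D|S|\ge(t+\eta D/4)|S| .$$
Hence at least $\eta|S|/4=\Omega(t)$ items of $S$ already have at least $t$ comparisons across the gap. Choose one of them as a *probe*, using different probes for different pairs. Compare it with $t+1$ further items of the group that lie outside $S$ and are not probes.

The probe now has at least $2t+1$ comparisons across the gap, and none of these is $\tau$-consistent with both vectors. So $\zeta$ and $\zeta'$ cannot both be $\tau$-feasible on the enlarged graph of the group. The vector $\zeta^\circ$ remains $\tau$-feasible. Select any listed vector $\zeta$ that remains $\tau$-feasible. It satisfies $\mathrm{osc}(\zeta-\theta^*)\le\tau_4$ on the group, for some $\tau_4=O(\sigma)$.

**Stage two, between groups.** These comparisons are requested in the same batch, before the selection is known. For each tree edge, assign a separate link item to every pair consisting of one vector from each of the two lists. Under its assigned pair, a link item has $t+1$ votes from each side. Let $a_i$ be the largest number of votes from side $i$ that lie in one closed interval of length $\tau_4+2\sigma$. Number the sides so that $a_1\ge a_2$, and compare the link item with $t$ more items on side 2.

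Consider the link item assigned to the two vectors that are eventually selected. Let $g_i$ be the number of its honest first-stage comparisons with side $i$. The honest votes from one side lie in an interval of length $\tau_4+2\sigma$, so $g_2\le a_2\le a_1$. Therefore
$$g_1+a_1\ge g_1+g_2\ge t+2 .$$
Side 1 casts only $t+1$ votes, so any interval containing $a_1$ of them contains an honest vote. This locates the link item relative to side 1 to within $O(\sigma)$. The median of the $2t+1$ votes from side 2 locates it relative to that side.

We thus obtain the offset along every tree edge to within $O(\sigma)$. Every link item and leftover item has at least $2t+1$ comparisons with group items, so taking medians completes the estimate, with error $O(\sigma\log n)$.

**Number of rounds.** The second stage has maximum degree $t+O(1)$. By Vizing's theorem, a graph of maximum degree $\Delta$ can be split into $\Delta+1$ matchings in polynomial time. The two stages together take at most $3t+2b+O(1)\le(3+\epsilon)t$ rounds. □
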